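# Beating 1/e in Leader Election Requires (1/2 − o(1)) ln n Time in Population Protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how likely it can be that $n$ initially identical agents have elected a leader by a given time, in the population protocol model with the uniformly random scheduler. No protocol converges within $\frac12\ln n-20\ln\ln n$ parallel time with probability more than $1/e+o(1)$. For $\frac12\ln n\le t=O(\log n)$, every protocol has failed to converge at time $t$ with probability at least $ne^{-2t}/\mathrm{polylog}\,n$. Both bounds allow any number of states and exact knowledge of $n$. A single protocol, which knows $n$ and has polynomially many states, matches the first probability up to $o(1)$ and the second up to a polylogarithmic factor. Hence, when states and knowledge of $n$ are unrestricted, the optimal expected convergence time is $\frac{1-1/e}{2}\ln n$, and the optimal time for failure probability $n^{-\alpha}$ (with constant $\alpha>0$) is $\frac{1+\alpha}{2}\ln n$, both up to an additive $O(\log\log n)$.

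## 1 Introduction

In the *population protocol* model [1], $n$ anonymous agents start in a common state. At each step a uniformly random ordered pair of agents interacts, and both update their states. *Parallel time* is the number of steps divided by $n$. Leader election asks that exactly one agent end up as the leader.

Success can be measured in two ways. An execution has *converged* once one agent is the only leader for the rest of that execution. It has *stabilized* once no sequence of interactions, however unlikely, can change any output. Convergence comes no later than stabilization, so lower bounds on convergence are stronger.

Sudo and Masuzawa [2] introduced the *influencers* of an agent, that is, the agents that can have affected its state. We ask how likely it is that there is exactly one leader while every agent has few influencers, and how fast the remaining failure probability can decay afterwards.

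### 1.1 Related Work

Tables 1 and 2 list the bounds closest to ours. With constantly many states, stabilization takes linear time [1, 3], and polylogarithmic time needs $\Omega(\log\log n)$ states under a monotonicity assumption [4]. Logarithmic expected time was obtained with $O(\log n)$ states in [5] and with $O(\log\log n)$ states in [6]. Sudo and Masuzawa [2] proved that stabilization takes $\Omega(\log n)$ time with any number of states. Alistarh, Rybicki and Voitovych [7] extended their argument to dense graphs.

The argument of [2] does not bound convergence. It shows that the agents still in the initial state *could* be scheduled to produce a second leader, and the random scheduler need never do so. The distinction matters: Kosowski and Uznański [8] converge in polylogarithmic time with high probability using constantly many states. We know of no earlier logarithmic lower bound on convergence for arbitrary protocols.

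**Table 1: Protocols (expected parallel time unless stated otherwise)**

| | States | Time | Measure |
|---|---|---|---|
| [1] | $O(1)$ | $O(n)$ | stabilization |
| [6] | $O(\log\log n)$ | $O(\log n)$ | stabilization |
| [8] | $O(1)$ | $O(\log^2n)$ with high probability | convergence |
| This work (exact $n$) | $n^{O(1)}$ | $\frac{1-1/e}{2}\ln n+O(\log\log n)$ | convergence |
| This work (exact $n$) | $n^{O(1)}$ | $\ln n+O(\log\log n)$ with error $1/n$ | stabilization |

**Table 2: Lower bounds (same convention)**

| | States | Time | Measure |
|---|---|---|---|
| [3] | $O(1)$ | $\Omega(n)$ | stabilization |
| [2] | any | $\Omega(\log n)$ | stabilization |
| This work | any | $\frac{1-1/e}{2}\ln n-O(\log\log n)$ | convergence |
| This work | any | $\ln n-O(\log\log n)$ with error $1/n$ | convergence |

The constant $1/e$ is the limiting success probability when each agent independently elects itself with probability $1/n$. It is a known barrier in other settings. Kutten et al. [9] showed that beating it by a constant in a complete message-passing network takes $\Omega(\sqrt n)$ messages, because with fewer messages the regions of influence are disjoint. Disjointness is not available to us: beyond time $\frac14\ln n$, the influencer sets of two typical agents intersect. Fox, Kwan and Sauermann [10] proved a $1/e$ bound for polynomials with nonnegative coefficients in sparse Bernoulli variables. The number of leaders is not monotone in the schedule, but their theorem suggested the role that approximate monotonicity plays in our proof.

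### 1.2 Our Contribution

We prove two lower bounds. Both hold for any number of states and with exact knowledge of $n$.

* The probability of converging by time $\frac12\ln n-20\ln\ln n$ is at most $1/e+O(1/\log n)$ (Theorem 1).
* For $\frac12\ln n\le t=O(\log n)$, the probability of not converging by time $t$ is at least $ne^{-2t}/\mathrm{polylog}\,n$ (Theorem 2).

One protocol, using exact knowledge of $n$ and $n^{O(1)}$ states, matches both (Theorem 3). It reaches success probability $1/e-o(1)$ by time $O(\log\log n)$. The best possible success probability therefore stays at $1/e+o(1)$ while the influencer sets grow from polylogarithmic size to $n/\mathrm{polylog}\,n$. The optimal times in the tables follow (Theorems 4 and 5).

The quantity $ne^{-2t}$ is asymptotically the expected number of agents that have not interacted by time $t$. As explained in [2], the existence of such agents does not by itself give a lower bound. It nevertheless predicts the optimal failure probability up to a polylogarithmic factor.

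For the first bound, we give each agent a *value*, a forecast of its chance of producing a leader that is computed from its own history. We show that knowing the whole past hardly improves this forecast, and that a new source of leaders hardly suppresses the others. This yields a random variable $\Lambda\ge0$ such that, roughly,
$$\Pr(\text{one leader})\le \mathbf E[\Lambda;\text{no leader}]\qquad\text{and}\qquad \mathbf E[e^{\Lambda};\text{no leader}]\le1 .$$
The bound then follows from $x\le e^{x-1}$.

For the second bound, we keep the number of leaders wrong at the cost of keeping one agent idle at a time. This is in the spirit of the mobile-failure argument of Santoro and Widmayer [11].

## 2 Preliminaries

We use the model of [2]. A *protocol* consists of a finite set of states, one initial state, a deterministic transition function on ordered pairs of states, and an output (leader or follower) for each state. All of these may depend arbitrarily on $n$. The set of agents is $V$. The two participants of an interaction are its *initiator* and its *responder*. A configuration is *safe* if it has exactly one leader and no schedule changes any output. We write $T_{\rm conv}\le T_{\rm stab}$ for the parallel convergence and stabilization times, which may be infinite.

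Throughout, $\ell=\ln n$ and $n$ is sufficiently large. A probability is *negligible* if it is $n^{-\omega(1)}$. We write $\mathbf E[X;A]$ for $\mathbf E[X1_A]$. Implied constants in the lower bounds do not depend on the protocol.

The proofs use the standard continuous-time scheduler, in which each ordered pair has an independent Poisson clock of rate $1/(n-1)$. Each agent then interacts at rate 2, and the sequence of interactions has the usual law. For $t=O(\log n)$, the number of steps up to time $t$ is $n(t\pm1)$ except with negligible probability. Tail bounds on $T_{\rm conv}$ and $T_{\rm stab}$ thus pass between the two schedulers with a shift of one time unit.

For $r\le s$, let $F_r(v,s)$ consist of $v$ and all agents from which a chain of interactions at increasing times in $(r,s]$ leads to $v$. The influencers of [2] are $F_0(v,s)$. Let $D_r(u,s)=\{v: u\in F_r(v,s)\}$.

The *history* $H(v,s)$ lists, with their times $r\le s$, the interactions that involve an agent of $F_r(v,s)$. It determines the state of $v$ at time $s$. It can be explored backwards in time, and conditionally on it, the clocks that the exploration did not inspect remain Poisson.

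Both $|F_r(v,s)|$ (as $r$ decreases) and $|D_r(u,s)|$ (as $s$ increases) move from $i$ to $i+1$ at rate $2i(n-i)/(n-1)\le2i$. Comparison with a Yule process, together with symmetry, gives the following.

**Observation 1.** *The sizes of $F_r(v,s)$ and $D_r(u,s)$ are stochastically dominated by a geometric variable of mean $e^{2s}$. They have second moment at most $2e^{4s}$, and they exceed $\ell^2e^{2s}$ with negligible probability. Given its size, $F_r(v,s)\setminus\{v\}$ is a uniformly random subset of $V\setminus\{v\}$.*

Averages over histories are concentrated even when all the histories overlap. The next lemma is an adaptive form of the read-$k$ inequalities of Finner [12] and Gavinsky et al. [13].

**Lemma 1.** *Fix a time $s$ and an agent $z$. Let $\xi$ be independent of the schedule up to time $s$, and let $U(\xi)\subseteq V$ satisfy $\Pr(y\in U(\xi))\le1/n$ for all $y$. Let $f_\xi\in[0,1]$ be determined by $\xi$, $H(z,s)$ and the histories $H(y,s)$ for $y\in U(\xi)$. Let $\bar f$ be its average over $\xi$. Then, except with negligible probability,*
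$$\bigl|\bar f-\mathbf E[\bar f\mid H(z,s)]\bigr|\le \ell^2e^{s}/\sqrt n .$$
*The same holds with $H(z,s)$ omitted throughout.*

*Proof.* Condition on $H(z,s)$ and expose the remaining interactions backwards from time $s$. Put $B=\ell^2e^{2s}$ and $\beta=2B/n$, and fix a real $\theta$. For a bounded predictable function $c(r,uv)>-1$ of a time and an ordered pair, define
$$\mathcal E(c)=\prod_{(r,uv)\text{ occurs}}\bigl(1+c(r,uv)\bigr)\cdot\exp\Bigl(-\frac1{n-1}\int_0^s\sum_{uv}c(r,uv)\,dr\Bigr),$$
where only the clocks being exposed are included. We use two standard facts about Poisson processes [14]. First, $\mathbf E\,\mathcal E(c)\le1$. Second, if a martingale is bounded above and away from zero, then its final value divided by its initial value is $\mathcal E(c)$, where $c(r,uv)$ is the relative jump that interaction $uv$ would cause at time $r$.

For each value $x$ of $\xi$, this gives $e^{\theta f_x}=\mathbf E[e^{\theta f_x}]\,\mathcal E(c_x)$. Here $c_x(r,uv)=0$ unless $U(x)$ meets $D_r(u,s)\cup D_r(v,s)$. When this union has at most $2B$ agents, such values $x$ have probability at most $\beta$. In that case put $\bar c=\beta^{-1}\mathbf E_\xi c_\xi$, and note that Jensen's inequality gives
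$$\beta^{-1}\mathbf E_\xi\ln(1+c_\xi)\le\ln(1+\bar c).$$
Otherwise put $\bar c=0$. The function $\bar c$ is predictable.

Let $G$ be the event that $|D_0(u,s)|\le B$ for all $u$. On $G$ we obtain $\exp(\beta^{-1}\mathbf E_\xi\ln\mathcal E(c_\xi))\le\mathcal E(\bar c)$. Hoeffding's lemma gives $\ln\mathbf Ee^{\theta f_x}\le\theta\mathbf Ef_x+\theta^2/8$, so
$$\mathbf E\Bigl[\exp\Bigl(\frac{\theta(\bar f-\mathbf E\bar f)-\theta^2/8}{\beta}\Bigr);G\Bigr]\le1 .$$
Taking $\theta=\pm4\gamma$ shows that $\Pr(|\bar f-\mathbf E\bar f|>\gamma,\ G)\le2e^{-2\gamma^2/\beta}$. For $\gamma=\ell^2e^s/\sqrt n$ this is $2e^{-\ell^2}$. By Observation 1, $G$ fails with negligible probability. ∎

## 3 Lower Bounds

Fix any protocol. Call a configuration *wrong* if its number of leaders is not one. Our goal is the following two propositions, both stated in continuous time.

**Proposition 1.** *For every $t\le t_0:=\frac12\ell-19\ln\ell$, there is exactly one leader at time $t$ with probability at most $1/e+O(1/\ell)$.*

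**Proposition 2.** *Let $s\le\ell/5$. An execution started in any wrong configuration is wrong at some time at least $s$ with probability $\Omega(e^{-2s}/\ell)$.*

### 3.1 The 1/e Barrier

Fix $t\le t_0$, and let $N$ be the number of leaders at time $t$. We use the parameters
$$\rho=\ell^{-36},\quad\gamma=\ell^{-17},\quad\eta=\ell^{-11},\quad\delta=\ell^{-5},\quad R=\sqrt\ell,\quad M=\ell^6,\quad m=\lceil\ell^2\rceil .$$
Then $\ell^2e^{2t}\le\rho n$, and the deviation in Lemma 1 is at most $\gamma$ for all $s\le t$.

Divide $[0,t]$ into $m$ equal *rounds*, with round $j$ ending at $s_j=jt/m$. We write $\mathbf E_j$ and $\Pr_j$ for conditioning on the schedule up to $s_j$. The pairs that interact in a round form an Erdős–Rényi graph with edge probability at most $1/(\ell(n-1))$. A *cluster* is a connected component of this graph together with its timed interactions. When we pass from index $j$ to $j+1$, $K(z)$ denotes the cluster of $z$ in round $j+1$, and $K(A)=\bigcup_{z\in A}K(z)$.

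Counting paths gives $\mathbf E|K(z)|\le2$ and $\Pr(y\in K(z))\le1/n$ for $y\ne z$. Counting trees gives $\Pr(|K(z)|\ge i)\le e^i\ell^{1-i}$, so clusters with more than $\ell$ agents have negligible probability. Conditionally on given clusters with union $K$, the interactions of the round within $V\setminus K$ keep their original law.

We define the *value* $q_j(z)\in[0,1]$ by backward induction. For a set $A$, write
$$q_j(A)=1-\prod_{z\in A}(1-q_j(z)).$$
Let $q_m(z)$ be 1 if $z$ is a leader at time $t$, and 0 otherwise. For $j<m$, let
$$\hat q_j(z)=\mathbf E_j\,q_{j+1}(K(z)),\qquad\tilde q_j(z)=\mathbf E[\hat q_j(z)\mid H(z,s_j)],\qquad q_j(z)=\tilde q_j(z)\,1\{\tilde q_j(z)\ge\delta\}.$$
Thus $q_j(z)$ is a function of $H(z,s_j)$. In particular, given the schedule up to $s_j$, the value $q_{j+1}(K)$ of a cluster depends on that cluster alone. Let $S_j=\{z:q_j(z)>0\}$.

Call an index $j<m$ *regular* if $|\hat q_j(z)-\tilde q_j(z)|\le\gamma$ for all $z$. Apply Lemma 1 with $\xi$ the cluster of $z$ and $U=K(z)\setminus\{z\}$. It shows that all indices are regular except with negligible probability.

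We first examine the effect of removing agents. The *$A$-free run* from $s_j$ is obtained by deleting the agents of $A$ at time $s_j$, together with their later interactions. Let $\pi_j(A)$ be the probability, under $\Pr_j$, that this run has no leader at time $t$. Thus $\pi_j(\emptyset)=\Pr_j(N=0)$.

**Lemma 2.** *Fix the schedule up to $s_j$ and a set $A$.*

*(a) For every $A'\supseteq A$, we have $\pi_j(A)\le\pi_j(A')+O(\ell\rho|A'\setminus A|)$.*

*(b) There are numbers $\psi_A(z)\ge0$ with $\sum_z\psi_A(z)=O(\rho n)$ such that $\pi_j(A')\le\pi_j(A)+\sum_{z\in A'\setminus A}\psi_A(z)$ for every $A'\supseteq A$.*

*(c) For every $w:V\to[0,2\delta]$, we have $\sum_zw(z)\psi_\emptyset(z)=O\bigl(\delta\ell^2+\rho\sum_zw(z)\bigr)$.*

*Proof.* Deleting interactions only shrinks influencer sets. So in all these runs, every set $F_{s_j}(v,t)$ has at most $\rho n$ agents except with negligible probability.

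(a) Suppose that the $A'$-free run ends with a leader, and let $v$ be the first one in a fixed order of $V$. The clocks between $A'\setminus A$ and $F_{s_j}(v,t)$ are independent of this run. One of them rings with probability $O(\ell\rho|A'\setminus A|)$. If none does, $v$ has the same history in the $A$-free run.

(b) Let $\psi_A(z)$ be the probability that the $A$-free run ends with a leader and that $z\in F_{s_j}(v,t)$ for its first leader $v$. If $F_{s_j}(v,t)$ avoids $A'\setminus A$, then $v$ is also a leader in the $A'$-free run.

(c) Write $w(F)=\sum_{z\in F}w(z)$. The sum in question is at most $\mathbf E_j\max_vw(F_{s_j}(v,t))$. Condition on the size of $F=F_{s_j}(v,t)$, and suppose it is at most $\rho n$. Exponential moments for sampling without replacement are at most those for sampling with replacement [15]. Hence
$$\mathbf Ee^{w(F)/2\delta}\le e\Bigl(1+\frac{(e-1)w(V)}{2\delta(n-1)}\Bigr)^{\rho n}\le e^{1+\rho w(V)/\delta}.$$
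So $w(F)\le2\rho w(V)+2\delta(1+\ell^2)$ except with probability $e^{-\ell^2}$. A union bound over $v$ finishes the proof. ∎

For $A\subseteq S_j$, define its *successor* as $A^+=K(A)\cap S_{j+1}$.

**Lemma 3.** *Let $j$ be regular, and let $A\subseteq S_j$ have at most $M$ agents. Then*

*(a) $\mathbf E_j\,q_{j+1}(A^+)=q_j(A)\pm O(\eta)$;*

*(b) $\mathbf E_j[q_{j+1}(A^+)\pi_{j+1}(A^+)]\le q_j(A)\pi_j(A)+O(\eta)$.*

*Proof.* Note that $q_{j+1}(A^+)=q_{j+1}(K(A))$.

(a) Independent copies of the clusters $K(z)$, $z\in A$, are pairwise disjoint with probability $1-O(M^2/n)$. On disjoint tuples the true joint law dominates the product law, since the clocks between two clusters must be silent once rather than twice. The two laws are therefore within total variation distance $O(M^2/n)$, and
$$\mathbf E_j[1-q_{j+1}(K(A))]=\prod_{z\in A}(1-\hat q_j(z))\pm O(M^2/n).$$
By regularity, the product is $1-q_j(A)\pm M\gamma$, and $M\gamma=\eta$.

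(b) By Lemma 2(a), we may replace $\pi_{j+1}(A^+)$ by $\pi_{j+1}(K(A))$ at an expected cost of $O(\ell\rho M)$. Now condition on the clusters that meet $A$. This fixes $q_{j+1}(K(A))$, and the conditional expectation of $\pi_{j+1}(K(A))$ is $\pi_j(K(A))$. By Lemma 2(b),
$$\pi_j(K(A))\le\pi_j(A)+\sum_{z\in K(A)\setminus A}\psi_A(z).$$
The sum has expectation at most $(M/n)\cdot O(\rho n)$. The claim now follows from (a). ∎

Call a cluster of round $j+1$ *new* if it avoids $S_j$ and has at most $\ell$ agents. Define
$$\lambda_j=\mathbf E_j\sum_{K\text{ new}}q_{j+1}(K)=\int q_{j+1}(K)\,\mu_j(dK),$$
where $\mu_j$ is the intensity measure of the new clusters under $\Pr_j$.

**Lemma 4.** *Let $Y$ be either $1$ or $1-q_{j+1}(K(S_j))$. For $\theta\in[0,1]$,*
$$\mathbf E_j\Bigl[Y\prod_{K\text{ new}}(1-\theta q_{j+1}(K))\Bigr]\le e^{-\theta\lambda_j}\,\mathbf E_jY+O(\ell/n).$$

*Proof.* Denote the left side by $g(\theta)$. Independently mark each new cluster $K$ with probability $\theta q_{j+1}(K)$. For the second choice of $Y$, also mark each cluster $K$ that meets $S_j$ with probability $q_{j+1}(K)$. Then $g(\theta)$ is the probability that nothing is marked.

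Let $g_K(\theta)$ be the same probability for the round restricted to $V\setminus K$. Differentiating the product, and conditioning on the cluster whose factor is differentiated, gives
$$-g'(\theta)=\int q_{j+1}(K)\,g_K(\theta)\,\mu_j(dK).$$

To compare $g_K$ with $g$, first generate the round on $V\setminus K$ with its marks, and then add the interactions that involve $K$. Untouched clusters keep their marks, and the other clusters are marked afresh. If there was a marked cluster, choose one. It has at most $\ell$ agents except with negligible probability, so it is touched with probability $O(\ell/n)$. Hence $g\le g_K+\varepsilon$ with $\varepsilon=O(\ell/n)$. Therefore $g'\le-\lambda_j(g-\varepsilon)$, and integration gives the claim. ∎

Let $W_j=\sum_zq_j(z)$. Call $j<m$ *tame* if it is regular, $W_j\le R$ and $\lambda_j\le4R$. For a tame index, $|S_j|\le R/\delta\le M$. Let $\sigma$ be the first index that is not tame, with $\sigma=m$ if all indices below $m$ are tame. The next lemma says that too much value leads to several leaders.

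**Lemma 5.** $\Pr(\sigma<m,\ N\le1)=O(m\eta)$.

*Proof.* Irregular indices have negligible probability. Suppose that $\lambda_j>4R$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 4 with $Y=1$ and $\theta=1/2$ gives
$$\Pr\nolimits_j(W_{j+1}\le R)\le e^R\,\mathbf E_je^{-W_{j+1}}\le e^R\bigl(e^{-2R}+O(\ell/n)\bigr)=O(\eta).$$
It remains to bound the probability that $N\le1$ and $W_j>R$ for some $j\le m$. Consider the first index $j$ with $W_j>R$. If $j=m$, then $N=W_m>1$.

If $j<m$, choose disjoint sets $A,A'\subseteq S_j$, in each of which the values sum to a number in $[R/3,R/3+1)$. In every later round, replace each set by its successor. If its sum of values is then at least $R/3+1$, discard agents until the sum is back in that interval. Both sets always have at most $M$ agents.

Any set whose values sum to at least $R/3$ has value at least $1-e^{-R/3}=1-O(\eta)$. So each set starts with value $1-O(\eta)$, and each discarding loses $O(\eta)$. By Lemma 3(a), each final set has expected value $1-O(m\eta)$. This is the probability that it contains a leader. The two sets remain disjoint unless some cluster meets both, which has total probability at most $mM^2/n$. ∎

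Let $\Lambda=\sum_{j<\sigma}\lambda_j$, so that $\Lambda\le4Rm$. We now prove the two inequalities announced in Section 1.2.

**Lemma 6.** $\Pr(N=1)\le\mathbf E[\Lambda;N=0]+O(1/\ell)$.

*Proof.* Each new cluster $K$ of round $j+1$ that meets $S_{j+1}$ founds a *family* $K\cap S_{j+1}$. In every later round, a family is replaced by its successor. Families may overlap. Define
$$X_j=\sum_{\text{families }A\text{ at index }j}q_j(A)\,\pi_j(A),\qquad X_0=0 .$$

Suppose that $\sigma=m$ and that no cluster has more than $\ell$ agents. By symmetry, all the $q_0(z)$ are equal. Since $W_0\le R<n\delta$, we get $S_0=\emptyset$. By induction, every agent of $S_j$ belongs to a family. If moreover $N=1$, a family $A$ that contains the leader has $q_m(A)=\pi_m(A)=1$. With Lemma 5, this gives
$$\Pr(N=1)\le\mathbf E[X_m;\sigma=m]+O(m\eta).\tag{1}$$

We bound the growth of $X_j$ on the event $\sigma>j$. At most $mM$ families exist at index $j$. By Lemma 3(b), they contribute at most $X_j+O(mM\eta)=X_j+O(\ell^{-3})$ to $\mathbf E_jX_{j+1}$.

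For the families founded in round $j+1$, apply Lemma 2(a), condition on the founding cluster, and apply Lemma 2(b). Their contribution is at most
$$\int q_{j+1}(K)\bigl(\pi_j(K)+O(\ell^2\rho)\bigr)\mu_j(dK)\le\lambda_j\pi_j(\emptyset)+\sum_zw(z)\psi_\emptyset(z)+O(\ell^2\rho\lambda_j),$$
where $w(z)=\mathbf E_j[q_{j+1}(K(z));K(z)\text{ is new}]$.

For $z\in S_j$ we have $w(z)=0$. For $z\notin S_j$ we have $w(z)\le\hat q_j(z)\le\delta+\gamma\le2\delta$. Also $\sum_zw(z)\le\ell\lambda_j\le4\ell R$. By Lemma 2(c), the last two terms above are $O(\ell^{-3})$. Consequently, on $\sigma>j$,
$$\mathbf E_jX_{j+1}\le X_j+\lambda_j\Pr\nolimits_j(N=0)+O(\ell^{-3}).$$
The event $\sigma>j$ is determined by time $s_j$, and $X_j\ge0$. Summing over $j<m$ therefore gives $\mathbf E[X_m;\sigma=m]\le\mathbf E[\Lambda;N=0]+O(1/\ell)$. Combine this with (1). ∎

**Lemma 7.** $\mathbf E[\Lambda;N=0]\le1/e+O(1/\ell)$.

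*Proof.* Let $Z_j=1-q_j(V)$, so that $Z_m=1\{N=0\}$. Let $j$ be tame. Lemma 4 with $\theta=1$ and the second choice of $Y$, followed by Lemma 3(a) with $A=S_j$, gives
$$\mathbf E_jZ_{j+1}\le e^{-\lambda_j}Z_j+O(\eta).$$
Put $\varphi(x)=\min(e^x,4eRm)$ and $\Lambda_j=\sum_{i<j}\lambda_i$. Since $\varphi(x+\lambda)e^{-\lambda}\le\varphi(x)$ for $\lambda\ge0$,
$$\mathbf E[\varphi(\Lambda_{j+1})Z_{j+1};\sigma\ge j+1]\le\mathbf E[\varphi(\Lambda_j)Z_j;\sigma\ge j]+O(Rm\eta).$$
Hence $\mathbf E[\varphi(\Lambda);N=0,\sigma=m]\le1+O(Rm^2\eta)$. We have $\Lambda\le\varphi(\Lambda)/e$, because $x\le e^{x-1}$ and $\Lambda\le4Rm$. Finally, Lemma 5 gives $\mathbf E[\Lambda;N=0,\sigma<m]=O(Rm^2\eta)$, and $Rm^2\eta=O(1/\ell)$. ∎

Lemmas 6 and 7 prove Proposition 1.

### 3.2 The Tail

We now prove Proposition 2. Configurations with too many leaders and with no leader need different arguments.

**Lemma 8.** *Let $s\le\ell/5$. An execution started with at least two leaders is wrong at time $s$ with probability at least $e^{-2s}/4$.*

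*Proof.* Let $u$ and $u'$ be leaders. By Observation 1, some agent has both of them as influencers at time $s$ with probability $O(e^{4s}/n)=o(1)$. Suppose that this does not happen.

Consider three runs: the actual one, the one in which the interactions of $u$ are skipped, and the one in which those of $u'$ are skipped. Suppose that the actual run ends with a unique leader $v$, and that $u$, say, is not an influencer of $v$. Then $v\ne u$, and both $u$ and $v$ are leaders at the end of the second run. So at least one of the three runs ends wrong.

It follows that one of the three ends wrong with probability at least $1/4$. Skipping the interactions of an agent gives the same law as conditioning on that agent being idle, and this event has probability $e^{-2s}$. ∎

The *creation rate* of a leaderless configuration is the total rate of the ordered pairs whose interaction would create a leader. One agent can account for a rate of at most 2, so a larger rate risks creating two leaders.

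**Lemma 9.** *An execution started in a leaderless configuration with creation rate at least $2+1/\ell$ has at least two leaders at time 1 with probability $\Omega(1/\ell)$.*

*Proof.* Choose a set $E$ of leader-creating ordered pairs with total rate $\nu\in[2+1/\ell,3]$. Let $d(u)\le2$ be the total rate of the pairs in $E$ that contain $u$. Since $\sum_ud(u)\le6$, at most $6n^{1/3}$ agents have $d(u)>n^{-1/3}$. The pairs formed by two such agents have total rate $O(n^{-1/3})$.

Every other pair in $E$ intersects pairs of $E$ with total rate at most $2+n^{-1/3}$. The number of ways to choose two disjoint pairs from $E$ is therefore at least
$$\tfrac12(n-1)^2\bigl(\nu-O(n^{-1/3})\bigr)\bigl(\nu-2-n^{-1/3}\bigr)\ge\frac{(n-1)^2}{2\ell}.$$
For each choice, consider the event that during $[0,1]$ the two chosen clocks ring once each, and no other clock that lies in $E$ or involves their four agents rings. It has probability at least $e^{-11}/(n-1)^2$ and produces at least two leaders. These events are disjoint. ∎

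*Proof of Proposition 2.* By Lemma 8, we may assume that the start is leaderless. Let $\zeta$ be the first time at which a leader is created, the creation rate is at least $2+1/\ell$, or time $s$ is reached. Let $A$ be the event that there is no leader at time $\zeta$.

Before $\zeta$, the creation rate is below $2+1/\ell$. So the process $e^{(2+1/\ell)r}1\{\text{no leader up to time }r\}$, stopped at $\zeta$, is a bounded submartingale. Since $\zeta\le\ell/5$, this gives $\mathbf E[e^{2\zeta};A]\ge e^{-1/5}$.

On $A$, either $\zeta=s$, or Lemma 9 applies at time $\zeta$. In the latter case, Lemmas 9 and 8 show that the execution is wrong at time $\max(s,\zeta+1)$ with conditional probability $\Omega(e^{-2(s-\zeta)}/\ell)$. Taking expectations completes the proof. ∎

**Theorem 1.** *Every protocol, with any number of states and any knowledge of $n$, satisfies*
$$\Pr\bigl(T_{\rm conv}\le\tfrac12\ln n-20\ln\ln n\bigr)\le1/e+O(1/\log n).$$

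*Proof.* Except with negligible probability, such an execution has exactly one leader at continuous time $t_0$. Apply Proposition 1. ∎

**Theorem 2.** *For every constant $a$ there is a constant $c$ such that every protocol satisfies*
$$\Pr(T_{\rm conv}>t)\ge ne^{-2t}/\ln^cn\qquad\text{for }\tfrac12\ln n\le t\le a\ln n .$$

*Proof.* By Proposition 1, the configuration at time $t_0$ is wrong with probability at least $1/2$. Write $t+1-t_0=is$ with an integer $i=O(1)$ and $s\le\ell/5$. Apply Proposition 2 $i$ times, each time restarting at the first wrong configuration that occurs at least $s$ time units later. By the strong Markov property, the execution is wrong at some time at least $t+1$ with probability $\Omega(\ell^{-i}e^{-2(t-t_0)})=\Omega(\ell^{-i-38}ne^{-2t})$. ∎

## 4 Upper Bound

Fix a constant $a\ge2$. Our goal is one protocol that matches Theorem 1, and matches Theorem 2 up to time $a\ell$.

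The protocol selects polylogarithmically many *candidates*. Approximately a Poisson number of them, with mean 1, are *primary* and become leaders at once. The others wait long enough to hear from any primary candidate. Three ingredients are standard: using the roles in an interaction as coins [5], broadcasting the largest random identifier [7], and views of anonymous agents [16].

### 4.1 Protocol

The *view* of an agent is initially a single leaf. After an interaction, it is a binary tree whose root is labelled 1 for the initiator and 0 for the responder. Its two subtrees are the previous views of the agent and of its partner, in this order. The *size* of a view is its number of leaves, and its *shape* is the unlabelled ordered tree. Its *code* is its preorder listing, with a third symbol for leaves.

For a shape $T$, let $\omega(T)=\prod_x(|x|-1)^{-1}$, where $x$ ranges over the internal nodes and $|x|$ is the number of leaves below $x$. By induction, $\omega$ is a probability distribution on the shapes of each size.

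Choose the integer $k$ so that $p=2^{1-k}$ satisfies $\ell^4\le np<2\ell^4$. In a shape of size $k$, at least $k/2-1$ internal nodes have $|x|\ge3$, so $\omega(T)\le2^{1-k/2}\le n^{-1/3}$. We can therefore fix a set $\mathcal T$ of shapes of size $k$ with $\omega(\mathcal T)=k/(np)\pm n^{-1/3}$.

Let $b=\lceil24a+12\rceil$ and $\mathit{cap}=\lceil n\ell^{c_1+14}\rceil$, where $c_1$ is the constant of Lemma 12. The rules are as follows.

1. Each agent maintains the size of its view, truncated at $\mathit{cap}$, and the first $2k-1$ symbols of its code. Both can be computed from the stored values of the two participants.
2. When its size first reaches at least $k$, an agent permanently records these $2k-1$ symbols as its *tag*. It is a *candidate* if the tag is the entire code of a view of size $k$ with all labels 1. It is *primary* if, in addition, the shape of this view is in $\mathcal T$.
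3. The *name* of an agent lists its partners' tags in its first $b$ interactions with an already tagged partner. A candidate with a complete name has a *key*, consisting of its primary bit and its name. Keys are ordered lexicographically, so that primary keys are the larger ones.
4. Each agent stores in $\mathit{best}$ the largest key it has heard of, including its own. Participants exchange this value.
5. When two candidates with equal keys meet and neither has withdrawn, the responder *withdraws*.
6. An agent that receives a non-candidate tag gets one token. When two token holders meet, the initiator takes all their tokens.

An agent outputs leader exactly in the following cases:

* it is a primary candidate without a key;
* it is a candidate that has not withdrawn, its key equals $\mathit{best}$, and it is primary or has size $\mathit{cap}$;
* it holds $n$ tokens.

The number of states is $n^{O(a)}$.

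### 4.2 Analysis

Let $\mathcal U$ be the schedule with the roles erased. It determines all sizes, shapes and influencer sets, and the times at which tags and names are completed. Given $\mathcal U$, the roles in different interactions are independent fair coins.

Call a history *acyclic* if each of its interactions adds a new agent in the backward exploration. Compare this exploration with the branching process in which every agent splits at rate 2. With $i$ agents present, the rates differ by $O(i^2/n)$. So the two can be coupled to agree over $[0,s]$, with an acyclic history, except with probability $O(e^{4s}/n)$.

In the branching process, conditioning on the last interaction shows by induction that the view at time $s$ has a given shape $T$ of size $i$ with probability
$$\omega(T)\,e^{-2s}(1-e^{-2s})^{i-1}.\tag{2}$$
A shape, once attained, is kept for mean time $1/2$. Integrating (2) therefore shows that $T$ is ever attained with probability $\omega(T)/i$. For the true process, (2) also gives
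$$\Pr(\text{the size of }u\text{ at time }s\text{ is less than }x)\le xe^{-2s}+O(e^{4s}/n).\tag{3}$$
Put $\tau=4\ln\ell$.

**Lemma 10.**

*(a) Given $\mathcal U$, an agent is ever a candidate with probability at most $p$, and two distinct agents both are with probability at most $p^2$.*

*(b) Except with negligible probability, a candidate exists at time $\tau$.*

*(c) With probability at least $1/e-O(1/\ell)$, exactly one primary candidate ever appears, and it appears by time $\tau$.*

*Proof.* Each internal node of a view represents an agent together with one of its interactions. If all labels are 1, this agent is the initiator, and the parent node represents that agent's next interaction. An interaction therefore determines its whole path to the root. Hence a candidate's view of size $k$ contains $k-1$ distinct interactions.

If the views of two candidates share an interaction, then the root of one is a node of the other. As both views have size $k$, the candidates coincide. So, given $\mathcal U$, each possible candidacy prescribes $k-1$ coins, and two candidacies either use disjoint coins or exclude each other. This proves (a).

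Call $u$ *eligible* if $H(u,\tau)$ is acyclic and the size of $u$ equals $k$ at some time up to $\tau$. An eligible agent is a candidate with conditional probability exactly $p$. For a set $\mathcal S$ of shapes of size $k$, (2) and (3) show that $u$ is eligible with shape in $\mathcal S$ with probability $\omega(\mathcal S)/k\pm O(\ell^{-7})$. Apply Lemma 1 with $\xi$ a uniformly random agent. Except with negligible probability, the fraction of such agents satisfies the same estimate.

In particular, at least $n/(2k)$ agents are eligible. Conditioning on other agents not being candidates cannot lower an eligible agent's probability below $p$, because its candidacy excludes some of theirs and is independent of the rest. So no candidate exists at time $\tau$ with probability at most $e^{-np/(2k)}$. This proves (b).

The number of eligible agents with shape in $\mathcal T$ is $(1\pm O(\ell^{-3}))/p$. By Observation 1, each shares coins with at most $k\ell^{10}$ others, except with negligible probability.

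We use the Chen–Stein bound [17]. It states that if each indicator $J_u$ is independent of the indicators outside a neighbourhood $\Gamma(u)\ni u$, then $\sum_uJ_u$ is within total variation distance
$$O\Bigl(\sum_u\sum_{v\in\Gamma(u)}\mathbf EJ_u\,\mathbf EJ_v+\sum_u\sum_{v\in\Gamma(u)\setminus\{u\}}\mathbf EJ_uJ_v\Bigr)$$
of the Poisson law with the same mean. Here the first sum is $\ell^{O(1)}/n$ and the second is zero. Thus exactly one eligible agent is primary with probability $1/e\pm O(\ell^{-3})$.

A candidate that is not eligible has, at time $\tau$, either size below $k$ or a history that is not acyclic. By (a) and (3), the expected number of such candidates is $np\cdot O(\ell^{-7})=O(\ell^{-3})$. This proves (c). ∎

**Lemma 11.** *Two agents have the same complete name by time $a\ell$ with probability at most $\ell^{O(1)}n^{1-2a}$.*

*Proof.* A tag contains at least $k-1$ labels, and in an acyclic history these are independent coins. So an agent has a given tag at time $\ell/10$ with probability at most $p+O(n^{-3/5})$. By (3), it has no tag at that time with probability $O(\ell n^{-1/5})$. Apply Lemma 1 to each of these $n^{O(1)}$ events. Except with negligible probability, no tag is ever carried by more than $n^{5/6}$ agents.

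Fix $u\ne v$. Call an interaction a *coincidence* if it is between $u$ and $v$, or between one of them and an agent whose tag already occurs in the other's name. While no tag has more than $n^{5/6}$ carriers, coincidences occur at rate $O(n^{-1/6})$.

If the two names are equal, then for each position, the later of the interactions that fill it is a coincidence. One interaction serves at most two positions, so there are at least $b/2$ coincidences. This happens by time $a\ell$ with probability $O(\ell n^{-1/6})^{b/2}$. Sum over the pairs $u,v$. ∎

Let $Y_v$ be the time at which the name of $v$ is completed. We say that $u$ has *heard* $v$ by time $t$ if $Y_v\le t$ and $v\in F_{Y_v}(u,t)$.

**Lemma 12.** *For $t\le a\ell$ and $u\ne v$, each of the following events has probability at most $\ell^{O(1)}ne^{-2t}$:*

*(a) some agent has an incomplete name at time $t$;*

*(b) $u$ has not heard $v$ by time $t$;*

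*(c) the size of $u$ at time $t$ is below $\mathit{cap}$.*

*The exponent of $\ell$ in (b), which we call $c_1$, does not depend on $\mathit{cap}$.*

*Proof.* Put $\theta=2-2/\ell$, so that $e^{-\theta t}=O(e^{-2t})$. By (3) and Lemma 1, all but an $O(\ell^{-7})$ fraction of the agents are tagged at time $\tau$, except with negligible probability. Call this event $G$. On $G$, each agent subsequently meets tagged agents at rate at least $2-1/\ell$. Hence $\mathbf E[e^{\theta Y_v};G]\le\ell^8(2\ell)^b$. Markov's inequality and a union bound give (a).

An epidemic makes its $i$-th step at rate $r_i=2i(n-i)/(n-1)$. The waiting time for this step has exponential moment $r_i/(r_i-\theta)$. This equals $\ell$ for $i\in\{1,n-1\}$, and for other $i$ it is at most
$$\frac{r_i}{r_i-2}=\frac{i(n-i)}{(i-1)(n-i-1)}.$$
By telescoping, the first $j$ steps have exponential moment at most $\ell n^2/(n-j-1)$ for $j\le n-2$, and at most $\ell^2n^2$ for $j=n-1$. The agent $u$ is reached at a uniformly random step. So the time $X$ needed to reach it satisfies $\mathbf Ee^{\theta X}=O(\ell^2n)$. Start the epidemic from $v$ at time $\max(Y_v,\tau)$. The strong Markov property and Markov's inequality give (b).

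By (3) and Lemma 1, there is a time $\tau'=O(\log\ell)$ at which at least $3n/4$ agents have size at least $4\,\mathit{cap}/n$, except with negligible probability. The untruncated size of $u$ at time $t$ is at least the sum of the sizes at time $\tau'$ over $F_{\tau'}(u,t)$. It thus suffices that this set has at least $n/2$ agents. By Markov's inequality, this fails with probability at most $2\Pr(X>t-\tau')$, which proves (c). ∎

**Theorem 3.** *For every constant $a\ge2$, there is a protocol with $n^{O(1)}$ states, using exact knowledge of $n$, such that:*

*(i) $T_{\rm conv}\le4\ln\ln n+1$ with probability at least $1/e-O(1/\log n)$;*

*(ii) $\Pr(T_{\rm stab}>t)\le ne^{-2t}\ln^{O(1)}n$ for all $t\le a\ln n$;*

*(iii) from every reachable configuration, it stabilizes in $O(n^2)$ expected parallel time.*

*Proof.* The events of Lemma 12 are determined by $\mathcal U$. By Lemma 10(a), a union bound for such events over all candidates costs a factor $np\le2\ell^4$. Over all ordered pairs of candidates it costs a factor $(np)^2$.

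(i) Define $t_1$ by $e^{2t_1}=n\ell^{c_1+9}$. By Lemma 12(b), with probability $1-O(1/\ell)$, every candidate has heard every other candidate by time $t_1$. By symmetry, the expected untruncated size $x(t)$ of an agent satisfies $x'=2x$, so $x(t)=e^{2t}$. Hence some candidate reaches size $\mathit{cap}$ by time $t_1$ with probability at most $np\,e^{2t_1}/\mathit{cap}=O(1/\ell)$.

Exclude these failures, and assume the event of Lemma 10(c). The primary candidate is a leader from its creation onwards. Every other candidate learns its key before reaching size $\mathit{cap}$, and so is never a leader. There are always fewer than $n$ tokens. The execution has therefore converged by time $\tau$.

(ii) We may assume $t\ge\ell/2$. By Lemmas 10–12, all of the following hold at time $t$, except with probability $\ell^{O(1)}ne^{-2t}$:

* a candidate exists;
* all names are complete and distinct;
* every candidate has heard every other candidate and has size $\mathit{cap}$.

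An agent with a complete name is tagged, so no further candidate or key can appear. The candidate with the largest key is the only leader, it cannot withdraw, and there are fewer than $n$ tokens. The configuration is safe.

(iii) Each interaction increases the sizes of both participants until they reach $\mathit{cap}$. So all sizes reach $\mathit{cap}$ in $O(\mathit{cap})$ expected time. Completing the names and spreading the largest key take $O(\log n)$ more. The pairwise eliminations in rules 5 and 6 take $O(n)$ more. If there is a candidate, exactly one holder of the largest key has then not withdrawn. Otherwise one agent holds all $n$ tokens. In both cases the configuration is safe. ∎

The optimal running times now follow. Both theorems optimize over all protocols, with no restriction on states or on knowledge of $n$. Polynomially many states suffice for the upper bounds.

**Theorem 4.** *The optimal expected parallel convergence time of leader election is*
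$$\frac{1-1/e}{2}\,\ln n\pm O(\log\log n).$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, take $a=2$ in Theorem 3 and integrate $\Pr(T_{\rm conv}>t)$. Let $C$ be a sufficiently large constant. By (i), the times up to $\ell/2+C\ln\ell$ contribute at most $(1-1/e)\ell/2+O(\log\ell)$. By (ii), the times from there to $2\ell$ contribute $O(1)$. By (ii) and (iii), the remaining times contribute $\ell^{O(1)}n^{-3}\cdot O(n^2)=o(1)$. ∎

**Theorem 5.** *For every constant $\alpha>0$, the least parallel time within which a protocol can converge with probability at least $1-n^{-\alpha}$ is*
$$\frac{1+\alpha}{2}\,\ln n\pm O(\log\log n).$$
*The same holds for stabilization.*

*Proof.* Apply Theorems 2 and 3(ii) with $a=2+\alpha$, and use $T_{\rm conv}\le T_{\rm stab}$. ∎

## 5 Conclusion

Until time $\frac12\ln n-O(\log\log n)$, no population protocol elects a leader noticeably more reliably than independent self-election. From $\frac12\ln n$ up to any constant multiple of $\ln n$, the optimal failure probability is $ne^{-2t}$ up to a polylogarithmic factor. Two questions remain open. We have not determined how the optimal success probability rises from $1/e$ to 1 inside the window of width $O(\log\log n)$. We also do not know how few states suffice to attain the constants of Theorems 4 and 5.

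## References

[1] D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing*, 18(4), 2006.

[2] Y. Sudo and T. Masuzawa. Leader election requires logarithmic time in population protocols. arXiv:1906.11121, 2019.

[3] D. Doty and D. Soloveichik. Stable leader election in population protocols requires linear time. *Distributed Computing*, 31(4), 2018.

[4] D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili, and R. L. Rivest. Time-space trade-offs in population protocols. In *SODA*, 2017.

[5] Y. Sudo, F. Ooshita, T. Izumi, H. Kakugawa, and T. Masuzawa. Logarithmic expected-time leader election in population protocol model. In *SSS*, 2019.

[6] P. Berenbrink, G. Giakkoupis, and P. Kling. Optimal time and space leader election in population protocols. In *STOC*, 2020.

[7] D. Alistarh, J. Rybicki, and S. Voitovych. Near-optimal leader election in population protocols on graphs. *Distributed Computing*, 38, 2025.

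[8] A. Kosowski and P. Uznański. Population protocols are fast. arXiv:1802.06872, 2018.

[9] S. Kutten, G. Pandurangan, D. Peleg, P. Robinson, and A. Trehan. Sublinear bounds for randomized leader election. *Theoretical Computer Science*, 561, 2015.

[10] J. Fox, M. Kwan, and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. arXiv:1905.12142, 2019.

[11] N. Santoro and P. Widmayer. Time is not a healer. In *STACS*, 1989.

[12] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

[13] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1), 2015.

[14] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

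[16] M. Yamashita and T. Kameda. Computing on anonymous networks, Part I. *IEEE Transactions on Parallel and Distributed Systems*, 7(1), 1996.

[17] R. Arratia, L. Goldstein, and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 17(1), 1989.
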